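# On Almost Everywhere Differentiability for Skew Kernels and Subinvex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove theorems of Sard, Rademacher, and Mignot type for every continuous skew kernel $\eta$ with values in $\mathbb R^l$. Derivatives are taken with respect to $\eta$, and exceptional sets are measured by their images under subinvex objective maps. If the domain is open and subinvex functions locally separate points, the kernel itself is automatically differentiable: after one homeomorphic change of variables, $\eta(x,z)=M(z)(x-z)+O(\|x-z\|^2)$ for almost every $z$, with $M(z)$ invertible. In these variables, $\eta$-Lipschitz functions are differentiable and subinvex functions are twice differentiable almost everywhere. For continuous skew kernels on open sets which vanish only on the diagonal, we also obtain the Minty and Stampacchia characterizations of generalized weakly efficient solutions and, under coercivity and closedness conditions, their existence. The kernel need not be affine in either argument.

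**Key Words.** Subinvex functions, $\eta$-subdifferential, Rademacher theorem, Sard theorem, variational-like inequalities, vector optimization problems.

## 1. Introduction and Preliminaries

In the theory of invex functions (Ref. 1), the difference $x-z$ is replaced by a map $\eta(x,z)$. A nondifferentiable version of this theory was introduced in Ref. 2. Ansari and Yao applied it in Ref. 3 to vector variational-like inequalities and to vector optimization problems (VOP). They also asked for a Rademacher theorem for functions which are locally Lipschitz with respect to (wrt) a fixed $\eta$. In their main theorems, $\eta$ is skew and affine in one argument. It is then affine in the other argument as well, so that every subinvex function is convex.

For $\eta(x,z)=x-z$, almost everywhere (a.e.) differentiability is given by the theorems of Rademacher, Alexandrov, and Mignot; see Refs. 4–5. Maps which are monotone wrt a differentiable cost are studied in Refs. 6–7. A Rademacher theorem for metric measure spaces is proved in Ref. 8 under a doubling condition and a Poincaré inequality. Closest to our work are Refs. 9–10, where distance functions are used as coordinates to obtain second-order differentiability in spaces with curvature bounds. We borrow from them the idea of using convex-like functions as coordinates. In our setting, however, $\eta$ is not differentiable, $\|\eta\|$ need not satisfy the triangle inequality, and no geodesics or compatible measure are given.

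In this paper, we show that continuity and skewness of $\eta$ suffice for a differentiability theory. The basic result is a Sard theorem for subinvex maps (Theorem 2.1). It yields Rademacher and Mignot theorems for derivatives wrt $\eta$, outside a set whose subinvex images are null (Theorem 2.2). If the domain is open and subinvex functions locally separate points, then one homeomorphism makes these sets the Lebesgue null sets and makes $\eta$ differentiable and nondegenerate at a.e. point of the diagonal (Theorem 3.1). For such kernels, this answers the question of Ref. 3 affirmatively, up to a change of variables. Examples show that skewness, separation, and the change of variables are all needed. In Section 4, we treat VOP on open sets without assuming that $\eta$ is affine.

Let $X$ be a nonempty subset of $\mathbb R^l$. A *kernel* is a continuous map $\eta:X\times X\to\mathbb R^l$ which is *skew*, that is,
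$$\eta(x,z)+\eta(z,x)=0,\qquad \forall x,z\in X.$$
Except in Example 3.2, $\eta$ denotes a kernel. It is *definite* iff $\eta(x,z)\ne0$ for $x\neq z$. We write $|S|$ for Lebesgue measure and $\mathcal H^l$ for $l$-dimensional Hausdorff measure. Inequalities between vectors are componentwise.

The $\eta$-subdifferential of $g:X\to\mathbb R$ at $z$ is
$$\partial^\eta g(z):=\{\xi\in\mathbb R^l: g(x)-g(z)\ge\langle\xi,\eta(x,z)\rangle,\ \forall x\in X\},$$
and $g$ is *subinvex* iff this set is nonempty for every $z$ (Refs. 2–3). A map $f:X\to\mathbb R^m$ is subinvex iff its components are. Then $\partial^\eta f(z)$ denotes the set of $m\times l$ matrices whose $i$th row belongs to $\partial^\eta f_i(z)$. Subinvexity on a subset $U$ refers to the restriction of $\eta$ to $U\times U$. By skewness,
$$A\eta(x,z)\le f(x)-f(z)\le A'\eta(x,z),\qquad \forall A\in\partial^\eta f(z),\ A'\in\partial^\eta f(x).\tag{1}$$
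We call $z$ *regular* for $f$ iff $\partial^\eta f(z)$ consists of a single matrix of rank $l$, and *critical* otherwise.

A function $h$ is *locally $\eta$-Lipschitz* iff every point has a neighborhood on which $|h(x)-h(z)|\le\kappa\|\eta(x,z)\|$ for some constant $\kappa$. A multivalued map $T:X\rightrightarrows\mathbb R^l$, possibly with empty values, is *$\eta$-monotone* iff
$$\langle\zeta-\xi,\eta(x,z)\rangle\ge0,\qquad\forall\zeta\in T(x),\ \xi\in T(z).$$
By (1), $\partial^\eta g$ is $\eta$-monotone.

A multivalued map $T$, in particular a function, is *$\eta$-differentiable* at $z$ iff $T(z)=\{\xi\}$ and there is a matrix $H$ such that, for every $\varepsilon>0$,
$$\|\zeta-\xi-H\eta(x,z)\|\le\varepsilon\|\eta(x,z)\|$$
for all $x$ near $z$ and all $\zeta\in T(x)$. For $\eta(x,z)=x-z$, this is ordinary differentiability.

We introduce two further concepts.

A set $S\subseteq X$ is *negligible* iff $|f(S\cap U)|=0$ for every relatively open $U\subseteq X$ and every subinvex $f:U\to\mathbb R^l$. Countable unions of negligible sets are negligible.

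A kernel is *separating* iff every point has a relatively open neighborhood $U$ such that the subinvex functions on $U$ separate the points of $U$.

Both concepts are invariant under homeomorphic changes of variables.

**Example 1.1.** Let $X$ be open and $\eta(x,z)=M(x,z)(x-z)$, where the matrix $M(x,z)=M(z,x)$ is locally Lipschitz and $M(z,z)$ is invertible. Near any $z_0$, there is $\kappa>0$ with
$$\|M(z,z)^{-1}\eta(x,z)-(x-z)\|\le\kappa\|x-z\|^2.$$
On a small ball about $z_0$, the functions
$$g(x)=\langle p,x\rangle+2\kappa\|x-z_0\|^2,\qquad\|p\|\le1,$$
satisfy $\|\nabla g\|\le2$, and hence $M(z,z)^{-T}\nabla g(z)\in\partial^\eta g(z)$. Thus, $\eta$ is separating. So is every kernel obtained from it by a homeomorphism. Theorem 3.1 is an a.e. converse of this observation.

**Proposition 1.1.** Let $g$ be subinvex, $x_k\to z$, and $\zeta_k\in\partial^\eta g(x_k)$. Then, every cluster point of $\{\zeta_k\}$ belongs to $\partial^\eta g(z)$. If $\{\zeta_k\}$ is unbounded, there is $v\ne0$ such that $\langle v,\eta(x,z)\rangle\le0$, $\forall x\in X$.

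**Proof.** Fix $\xi\in\partial^\eta g(z)$. For every $x$,
$$g(x)\ge g(z)+\langle\xi,\eta(x_k,z)\rangle+\langle\zeta_k,\eta(x,x_k)\rangle.$$
Passing to the limit along a subsequence gives the first assertion. For the second, divide by $\|\zeta_k\|$ before passing to the limit. □

**Proposition 1.2.** Let $f$ be subinvex and $\partial^\eta f(z)=\{A\}$. Then, for every $\varepsilon>0$, there is a neighborhood $U$ of $z$ such that
$$\|f(x)-f(x')-A\eta(x,x')\|\le\varepsilon\|\eta(x,x')\|,\qquad\forall x,x'\in U.$$

**Proof.** No vector $v$ as in Proposition 1.1 exists, since adding it to an $\eta$-subgradient at $z$ would give another one. Hence, $A_k\to A$ whenever $x_k\to z$ and $A_k\in\partial^\eta f(x_k)$. The assertion follows from (1). □

**Proposition 1.3.** Let $\eta$ be definite on a closed ball $B\subseteq X$ centered at $z$. Then:

(i) $\deg(\eta(\cdot,z),\operatorname{int}B,0)$ is odd, and $\eta(\cdot,z)$ maps every neighborhood of $z$ onto a neighborhood of $0$;

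(ii) if $g$ is subinvex on a neighborhood of $z$, then near $z$ the map $\partial^\eta g$ is bounded, and $g$ is $\eta$-Lipschitz and continuous.

**Proof.** The homotopy $v\mapsto\eta(z+v,z-tv)$, $t\in[0,1]$, has no zero with $z+v\in\partial B$, and it ends at an odd map. Borsuk's theorem (Ref. 11), applied to $B$ and to all smaller concentric balls, gives (i). By (i) and Proposition 1.1, $\partial^\eta g$ is bounded near $z$. The rest follows from (1). □

We shall need two results from topology.

**Theorem 1.1.** See Ref. 12. Let $\mu$ be a nonatomic Borel measure on a closed cube $Q$, positive on nonempty open sets, with $\mu(\partial Q)=0$ and $\mu(Q)=|Q|$. Then, there is a homeomorphism $\theta$ of $Q$, fixing $\partial Q$ pointwise, such that $|\theta(E)|=\mu(E)$ for all Borel sets $E$.

The next result is the disc theorem. It is a standard consequence of the stable homeomorphism and annulus theorems, which hold in all dimensions (Refs. 13–14).

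**Theorem 1.2.** See Ref. 15, Section 5. Let $N\subseteq\mathbb R^l$ be open and connected, and let $B$ be a closed ball contained in an open ball $W\subseteq\mathbb R^l$. Let $\alpha,\beta:W\to N$ be topological embeddings with the same orientation. Then, there is a compactly supported homeomorphism $h$ of $N$ such that $h\circ\alpha=\beta$ on $B$.

## 2. Differentiability Theorems for Skew Kernels

In this section, $X$ is an arbitrary nonempty subset of $\mathbb R^l$. When two points $x,z$ are given, we write $\eta$ for $\eta(x,z)$ and $\Delta u$ for $u(x)-u(z)$.

**Proposition 2.1.** Let $f:X\to\mathbb R^m$ be subinvex, and let $Z$ be the set of $z$ such that $\partial^\eta f(z)$ contains a matrix of rank less than $l$. Then, $\mathcal H^l(f(Z))=0$.

**Proof.** Choose such a matrix $A(z)$ for each $z\in Z$. If $A(z)=0$, then $z$ minimizes every $f_i$, so that all these points have the same image.

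We split the rest of $Z$ into finitely many parts and permute the components of $f$ and $\eta$. We may thus assume that $A(z)$ has a fixed rank $k$, $1\le k<l$, and that its upper left $k\times k$ block $P(z)$ is invertible. Then,
$$A(z)=L(z)\,[\,I\ \ B(z)\,],$$
where $L(z)$ consists of the first $k$ columns of $A(z)$. Put $\varphi=(f_1,\dots,f_k)$.

For each $z$, there is $c\in\mathbb Q^k$ such that
$$P(z)^{-T}c\ge(1,\dots,1).\tag{2}$$
Also, $\eta$ is continuous and vanishes on the diagonal. Hence, $Z$ is covered by countably many subsets $E$ on each of which:

- (2) holds with a fixed $c$;
- $L$, $P^{-1}$, $B$, and $\varphi$ are bounded;
- $\|\eta(x,z)\|\le1$ for all $x,z$.

Fix such an $E$, and define $b(z):=B(z)^Tc\in\mathbb R^{l-k}$. We claim that, for some constant $\kappa$,
$$\|\Delta f\|\le\kappa\big(\|\Delta\varphi\|+\|\eta\|\,\|\Delta b\|\big),\qquad\forall x,z\in E.\tag{3}$$
Write $\eta=(\eta',\eta'')\in\mathbb R^k\times\mathbb R^{l-k}$, and put
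$$u=\eta'+B(z)\eta'',\qquad w=\eta'+B(x)\eta''.$$
By (1),
$$L(z)u\le\Delta f\le L(x)w.\tag{4}$$
In particular,
$$r:=\Delta\varphi-P(z)u\ge0,\qquad s:=P(x)w-\Delta\varphi\ge0.$$
From (2), we get
$$\begin{aligned}\langle\Delta b,\eta''\rangle=\langle c,w-u\rangle
&=\langle P(x)^{-T}c,\Delta\varphi+s\rangle-\langle P(z)^{-T}c,\Delta\varphi-r\rangle\\
&\ge\|r\|+\|s\|-\kappa_1\|\Delta\varphi\|,\end{aligned}$$
where $\kappa_1$ depends only on $E$. Thus, $\|r\|$ and $\|s\|$ are bounded by a constant multiple of $\|\Delta\varphi\|+\|\eta\|\|\Delta b\|$. The same is then true of $\|u\|$ and $\|w\|$, and (4) gives (3).

Let $\Theta=(\varphi,b):E\to\mathbb R^l$, and let $Y$ be the closure of $\Theta(E)$, which is compact. By (3), $f=F\circ\Theta$ on $E$ for a Lipschitz map $F:Y\to\mathbb R^m$.

Given $\delta>0$, cover $E$ by countably many subsets $E_j$ with $\|\eta\|\le\delta$ on $E_j\times E_j$. The sets
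$$Y_j=\overline{\Theta(E_j)}\setminus\bigcup_{i<j}\overline{\Theta(E_i)}$$
are disjoint Borel subsets of $Y$ which cover $\Theta(E)$. By (3) and the continuity of $F$, the restriction of $F$ to $Y_j$ is a $2\kappa$-Lipschitz function of $(\varphi,\delta b)$. Therefore,
$$\mathcal H^l(f(E))\le\sum_j(2\kappa)^l\delta^{l-k}|Y_j|\le(2\kappa)^l\delta^{l-k}|Y|.$$
Letting $\delta\to0$ completes the proof. □

The next argument adapts the covering method used for monotone operators in Ref. 16.

**Proposition 2.2.** Let $f:X\to\mathbb R^m$ be subinvex, and let $Z'$ be the set of $z$ such that $\partial^\eta f(z)$ contains a matrix of rank $l$ but is not a singleton. Then, $\mathcal H^l(f(Z'))=0$.

**Proof.** For $z\in Z'$, choose $A(z)\in\partial^\eta f(z)$ of rank $l$, an index $i$, and distinct $\xi(z),\xi'(z)\in\partial^\eta f_i(z)$. We may assume that $i$ is fixed.

Consider any triple $(A_0,\xi_0,\xi_0')$ with $\operatorname{rank}A_0=l$ and $e:=\xi_0-\xi'_0\ne0$. Take a left inverse $A_0^+$ of $A_0$ and $\varepsilon>0$ such that
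$$2\varepsilon(\|A_0^+\|+\|e\|^{-1})\le1/2.$$
By the Lindelöf property, it suffices to consider the set $E$ on which $A,\xi,\xi'$ are within $\varepsilon$ of $A_0,\xi_0,\xi_0'$, respectively.

For $x,z\in E$, both $\langle\xi(x)-\xi'(z),\eta\rangle$ and $\langle\xi'(x)-\xi(z),\eta\rangle$ are nonnegative. Together with (1), this gives
$$|\langle e,\eta\rangle|\le2\varepsilon\|\eta\|,\qquad\|\Delta f-A_0\eta\|\le2\varepsilon\|\eta\|.$$
Let $\Pi$ be the orthogonal projection onto $e^\perp$, and put $\Theta=\Pi A_0^+f$. Then $\|\Delta\Theta-\eta\|\le\|\eta\|/2$, and hence
$$\|\Delta f\|\le2(\|A_0\|+2\varepsilon)\|\Delta\Theta\|.$$
Thus, $f(E)$ is a Lipschitz image of a subset of the $(l-1)$-dimensional space $e^\perp$. □

Propositions 2.1 and 2.2 together give a Sard theorem.

**Theorem 2.1.** Let $\eta:X\times X\to\mathbb R^l$ be continuous and skew, and let $f:X\to\mathbb R^m$ be subinvex. Then, the image under $f$ of its set of critical points has $\mathcal H^l$-measure zero.

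We need also a version of Mignot's theorem for relations which are not quite monotone. As in Refs. 4–5, we use Minty's parametrization $(y,\zeta)\mapsto y+\zeta$.

**Proposition 2.3.** Let $\Gamma\subseteq\mathbb R^l\times\mathbb R^l$ satisfy
$$\langle\zeta'-\zeta,y'-y\rangle\ge-\tfrac12\|\zeta'-\zeta\|\,\|y'-y\|,\qquad\forall(y,\zeta),(y',\zeta')\in\Gamma.\tag{5}$$
Then, the multivalued map with graph $\Gamma$ is differentiable at a.e. point of its domain.

**Proof.** We may assume that $\Gamma$ is closed. By (5),
$$\|(y'+\zeta')-(y+\zeta)\|^2\ge\tfrac12\big(\|y'-y\|^2+\|\zeta'-\zeta\|^2\big).$$
Hence, $D=\{y+\zeta:(y,\zeta)\in\Gamma\}$ is closed, and $p(y+\zeta):=y$ is a well-defined Lipschitz map on $D$. Extend it to a Lipschitz map on $\mathbb R^l$.

Let $D_0$ be the set of density points of $D$ at which $p$ has an invertible derivative. By the density theorem, the Rademacher theorem, and the area formula, $p(D\setminus D_0)$ is null. Fix $(y_0,\zeta_0)\in\Gamma$ with $y_0$ outside this set. Then $u_0:=y_0+\zeta_0\in D_0$. Put
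$$H=Dp(u_0)^{-1}-I,\qquad\kappa=\|H\|+1.$$
Since $\operatorname{dist}(u,D)=o(\|u-u_0\|)$, for every $w\in\mathbb R^l$ there is $(y',\zeta')\in\Gamma$ with
$$y'=y_0+w+\rho_1,\qquad\zeta'=\zeta_0+Hw+\rho_2,\tag{6}$$
where $\rho_1,\rho_2=o(\|w\|)$ as $w\to0$.

Now, let $(y,\zeta)\in\Gamma$, and suppose that $e:=\zeta-\zeta_0-H(y-y_0)\ne0$. For $t>0$, apply (6) with $w=y-y_0+te/\|e\|$. If
$$\|\rho_1\|,\|\rho_2\|\le t/10,\tag{7}$$
then $y'-y=te/\|e\|+\rho_1$ and $\|\zeta'-\zeta+e\|\le\kappa t$. Therefore, (5) gives
$$-0.9\,t\|e\|+1.1\,\kappa t^2\ge-0.55\,t(\|e\|+\kappa t),$$
so that $\|e\|\le5\kappa t$.

If $y=y_0$, then (7) holds for all small $t$, a contradiction. Thus, the value at $y_0$ is $\{\zeta_0\}$. For any fixed $\varepsilon>0$, (7) holds with $t=\varepsilon\|y-y_0\|$ whenever $y\ne y_0$ is close enough to $y_0$. Hence, $\|e\|\le5\kappa\varepsilon\|y-y_0\|$ for these $y$, as required. □

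**Theorem 2.2.** Let $\eta:X\times X\to\mathbb R^l$ be continuous and skew. Then:

(i) every locally $\eta$-Lipschitz function is $\eta$-differentiable outside a negligible set;

(ii) every $\eta$-monotone map is $\eta$-differentiable at all points of its domain outside a negligible set;

(iii) if $g$ is subinvex, then $g$ and $\partial^\eta g$ are $\eta$-differentiable outside a negligible set.

**Proof.** Let $h$ be locally $\eta$-Lipschitz, and let $T$ be $\eta$-monotone. Let $f$ be a subinvex map from a relatively open subset of $X$ into $\mathbb R^l$. We must show that $f$ maps the points where $h$ or $T$ fails to be $\eta$-differentiable into a null set. By Theorem 2.1, only regular points of $f$ need to be considered.

Let $z_0$ be regular, $\partial^\eta f(z_0)=\{A_0\}$, and $y:=A_0^{-1}f$. By Proposition 1.2, $z_0$ has a relatively open neighborhood $U$ on which $h$ is $\eta$-Lipschitz and $\|\Delta y-\eta\|\le\|\eta\|/3$. Hence, on $U$,
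$$\|\eta\|\le\tfrac32\|\Delta y\|,\qquad\|\Delta y-\eta\|\le\tfrac12\|\Delta y\|.\tag{8}$$
Countably many such sets $U$ cover all regular points.

By the first inequality in (8), $h=\tilde h\circ y$ on $U$, where $\tilde h$ is Lipschitz and may be extended to $\mathbb R^l$. By the second, the set
$$\Gamma=\{(y(x),\zeta):x\in U,\ \zeta\in T(x)\}$$
satisfies (5). Thus, outside a null set $N\subseteq\mathbb R^l$, both $\tilde h$ and the map with graph $\Gamma$ are differentiable on their domains.

By Proposition 1.2, $y$ is continuous and $\eta$-differentiable at every regular point $z\in U$. If moreover $y(z)\notin N$, composition shows that $h$ is $\eta$-differentiable at $z$, and so is $T$ when $T(z)\neq\emptyset$. Since $A_0N$ is null, (i) and (ii) follow.

Assertion (iii) follows from (ii), applied to $\partial^\eta g$, and Proposition 1.2. □

## 3. Structure Result for Separating Kernels

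If a kernel has too few subinvex functions, then $X$ itself may be negligible; see Example 3.1. In this section, we show that, for a separating kernel on an open set, the negligible sets are exactly the Lebesgue null sets in suitable variables.

Let $X$ be open, and let $\eta$ be separating. By (1), $\eta(x,z)=0$ implies that subinvex functions agree at $x$ and $z$. Hence, $\eta$ is definite near each point, and Proposition 1.3 applies everywhere.

A *chart* is a pair $(U,f)$ such that $U\subseteq X$ is open, $f:U\to\mathbb R^l$ is injective and subinvex, and, for some $\kappa$,
$$\kappa^{-1}\|\eta(x,z)\|\le\|f(x)-f(z)\|\le\kappa\|\eta(x,z)\|,\qquad\forall x,z\in U.$$
By invariance of domain, $f$ is a homeomorphism onto an open set. Let $R$ be the union of the domains of all charts.

**Proposition 3.1.** Let $X$ be open, and let $\eta$ be separating. Then, $R$ is open and dense in $X$, and $X\setminus R$ is negligible. If $(U,f)$ is a chart, then $S\subseteq U$ is negligible iff $|f(S)|=0$.

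**Proof.** Let $F$ be a subinvex map from an open subset of $X$ into $\mathbb R^m$. Every regular point of $F$ belongs to $R$: select $l$ components with independent $\eta$-subgradients there and apply Proposition 1.2. By Theorem 2.1, $F$ maps the points outside $R$ into an $\mathcal H^l$-null set. In particular, $X\setminus R$ is negligible.

Let $K$ be a closed cube in an open set $U$ whose points are separated by subinvex functions on $U$. These functions are continuous. By compactness, finitely many of them form a map $F:U\to\mathbb R^m$ which sends any two opposite faces of $K$ to disjoint compact sets.

We now use the argument of Besicovitch's cube inequality. Choose a Lipschitz map $d:\mathbb R^m\to[0,1]^l$ such that $d_i$ equals $0$ and $1$, respectively, on the images of the two faces of the $i$th pair. By the Poincaré–Miranda theorem, $d\circ F$ maps $K$ onto $[0,1]^l$. Hence, $\mathcal H^l(F(K))>0$, and so $K$ meets $R$. This proves density.

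Finally, let $(U,f)$ be a chart. By Proposition 1.3, a subinvex map on an open subset of $U$ is locally a Lipschitz function of $f$. Thus, $|f(S)|=0$ implies that $S$ is negligible. The converse holds by definition. □

The charts may be singular wrt Lebesgue measure. The next result allows us to straighten them. A *similarity* is a map $x\mapsto\rho Ox+a$ with $\rho>0$ and $O$ orthogonal.

**Proposition 3.2.** Let $\psi:V\to U$ be a homeomorphism between bounded open subsets of $\mathbb R^l$. Then, there exist a homeomorphism $\theta$ of $\mathbb R^l$, equal to the identity outside $U$, and an open set $V_0\subseteq V$ such that $\theta\circ\psi$ is locally a similarity on $V_0$ and
$$|V\setminus V_0|=|U\setminus\theta(\psi(V_0))|=0.$$

**Proof.** We construct homeomorphisms $\theta_k$, compactly supported in $U$, and increasing sets $K_k\subseteq V$. Each $K_k$ is a finite union of disjoint closed balls, on each of which $\psi_k:=\theta_k\circ\psi$ is a similarity. Start with $\theta_0=\mathrm{id}$ and $K_0=\emptyset$.

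Let $k$ be even. By the Vitali theorem, there are finitely many closed balls $B_j$, contained in disjoint open balls $W_j\subseteq V\setminus K_k$, which cover at least half of the measure of $V\setminus K_k$. Put $N_j=\psi_k(W_j)$. Choose a similarity $\sigma_j$ which maps $W_j$ into $N_j$ and has the orientation of $\psi_k|_{W_j}$. By Theorem 1.2, there is a homeomorphism $h_j$, compactly supported in $N_j$, with $h_j\circ\psi_k=\sigma_j$ on $B_j$. We obtain $K_{k+1}$ by adding the balls $B_j$ to $K_k$.

Let $k$ be odd. Choose $B_j\subseteq W_j$ in the same way, but in $U\setminus\psi_k(K_k)$, and put $N_j=W_j$. Choose a similarity $\sigma_j$ which maps $W_j$ into $\psi_k^{-1}(W_j)$ and is such that $\psi_k\circ\sigma_j$ preserves orientation. Theorem 1.2 gives $h_j$, compactly supported in $N_j$, with $h_j\circ\psi_k\circ\sigma_j=\mathrm{id}$ on $B_j$. We obtain $K_{k+1}$ by adding the balls $\sigma_j(B_j)$ to $K_k$.

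In both cases, let $\theta_{k+1}$ be $\theta_k$ followed by all the $h_j$. Then $\psi_{k+1}=\psi_k$ on $K_k$. The balls in the Vitali covering can be taken so small that $N_j$ and $\theta_k^{-1}(N_j)$ have diameters less than $2^{-k}$. Consequently, both $\{\theta_k\}$ and $\{\theta_k^{-1}\}$ converge uniformly, and $\theta=\lim\theta_k$ is a homeomorphism with $\theta\circ\psi=\psi_k$ on $K_k$.

Each of $|V\setminus K_k|$ and $|U\setminus\psi_k(K_k)|$ is at least halved in every two steps. Hence, $V_0=\bigcup_k\operatorname{int}K_k$ has the required properties. □

**Theorem 3.1.** Let $X\subseteq\mathbb R^l$ be open, and let $\eta:X\times X\to\mathbb R^l$ be continuous, skew, and separating. Then, there is a homeomorphism $\Phi$ of $X$ such that the kernel $\eta(\Phi^{-1}(x),\Phi^{-1}(z))$, denoted again by $\eta(x,z)$, has the following properties.

(i) A set is negligible iff it is Lebesgue null. On an open set $G\subseteq X$ of full measure, $\|\eta(x,z)\|$ is locally comparable to $\|x-z\|$.

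(ii) For a.e. $z$, there is an invertible matrix $M(z)$ such that
$$\eta(x,z)=M(z)(x-z)+O(\|x-z\|^2),\qquad\text{as }x\to z.$$

(iii) Every locally $\eta$-Lipschitz function and every $\eta$-monotone map is differentiable at a.e. point of its domain, both wrt $\eta$ and in the ordinary sense.

(iv) Every subinvex function $g$ has a second-order Taylor expansion at a.e. $z$, and
$$\partial^\eta g(z)=\{M(z)^{-T}\nabla g(z)\},\qquad\text{for a.e. }z.$$

**Proof.** We first make $X\setminus R$ null. Write $X$ as a locally finite union of closed cubes with disjoint interiors. Since $R$ is open and dense, Theorem 1.1 applies on each cube to a multiple of the measure $E\mapsto|E\cap R|$. The resulting homeomorphisms fit together. After this change of variables, $|X\setminus R|=0$.

Cover $R$ by countably many charts $(U_j,f^j)$. The measures $E\mapsto|f^j(E\cap U_j)|$ are $\sigma$-finite, so that they charge only countably many hyperplanes orthogonal to the coordinate axes. Translate the dyadic grid so that none of its hyperplanes is charged.

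Consider the maximal closed dyadic cubes of side at most $1$ which lie in some $U_j$. Their interiors $Q$ are disjoint. By Proposition 3.1, they cover $X$ up to a set which is both null and negligible.

For each such $Q\subseteq U_j$, apply Proposition 3.2 to $(f^j)^{-1}:f^j(Q)\to Q$. For any $\varepsilon>0$, a bounded set meets only finitely many of these cubes with diameter greater than $\varepsilon$. Hence, the homeomorphisms so obtained, extended by the identity, form a homeomorphism of $X$.

After this second change of variables, there is an open set $G$ such that $X\setminus G$ is both null and negligible, and each point of $G$ lies in a chart $(U,f)$ in which $f$ is a similarity. Together with Proposition 3.1, this proves (i).

Fix such a chart, with $f(x)-f(z)=S(x-z)$, and choose $A(x)\in\partial^\eta f(x)$ for $x\in U$. By Theorems 2.1 and 2.2, a.e. $z\in U$ is a regular point of $f$ at which every $\partial^\eta f_i$ is $\eta$-differentiable. For such $z$, (1) gives
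$$0\le S(x-z)-A(z)\eta(x,z)\le(A(x)-A(z))\eta(x,z)=O(\|x-z\|^2).$$
This proves (ii), with $M(z)=A(z)^{-1}S$. At these points, $\eta$-differentiability is equivalent to ordinary differentiability. Hence, (iii) follows from (i) and Theorem 2.2.

Let $g$ be subinvex, and choose $\xi(x)\in\partial^\eta g(x)$. By Proposition 1.3, $g$ is locally Lipschitz on $U$. By (ii), (iii), and Proposition 1.2, for a.e. $x\in U$ we have $\partial^\eta g(x)=\{\xi(x)\}$ and
$$\nabla g(x)=M(x)^T\xi(x)=S^TA(x)^{-T}\xi(x).$$
At a.e. $z$, the maps $A$ and $\xi$ are differentiable and $A(z)$ is invertible. For a.e. $z$, there is therefore a matrix $H$ such that, for $x$ outside a null set,
$$\nabla g(x)=\nabla g(z)+H(x-z)+o(\|x-z\|).$$
Integrating along a.e. ray from $z$ and using the continuity of $g$, we obtain
$$g(x)=g(z)+\langle\nabla g(z),x-z\rangle+\tfrac12\langle H(x-z),x-z\rangle+o(\|x-z\|^2).$$
This completes the proof. □

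We now show that the hypotheses are needed. Note that $\eta$-differentiability at a point is not affected by a homeomorphic change of variables.

**Example 3.1.** Separation cannot be omitted from Theorem 3.1. On $\mathbb R$, let $\eta(x,z)=\sigma(x-z)$, where $\sigma(t)=\operatorname{sgn}(t)\sqrt{|t|}$. The Weierstrass function
$$w(t)=\sum_{j\ge0}2^{-j}\cos(4^jt)$$
is $1/2$-Hölder, that is, $\eta$-Lipschitz.

Let $\chi$ be a Schwartz function whose Fourier transform $\hat\chi(\omega)=\int\chi(t)e^{-i\omega t}dt$ is supported in $(1/2,2)$ and satisfies $\hat\chi(1)=1$. If $w$ were $\eta$-differentiable at $z$, then by dominated convergence
$$J(a)=a^{-1/2}\int\big(w(z+at)-w(z)\big)\chi(t)\,dt$$
would have a limit as $a\searrow0$. However, $|J(4^{-j})|=1/2$ and $J(2\cdot4^{-j})=0$. Thus, $w$ is nowhere $\eta$-differentiable. By Theorem 2.2, the whole line is negligible for this kernel.

**Example 3.2.** Skewness cannot be relaxed in Theorems 2.2 and 3.1, even by a quadratic error. On $\mathbb R^2$, let
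$$\eta(x,z)=\big(x_1-z_1-|x_2-z_2|,\ \sigma(x_2-z_2)\big).$$
This map is continuous, each $\eta(\cdot,z)$ is a homeomorphism, and
$$\|\eta(x,z)+\eta(z,x)\|\le2\|\eta(x,z)\|^2.$$
The functions $x_1\pm x_2$ are subinvex, with $\eta$-subgradient $(1,0)$. Hence, subinvex functions separate points, and every negligible set is null. The function $w(x_2)$ is $\eta$-Lipschitz. Taking $x_1=z_1+|x_2-z_2|$, we see from Example 3.1 that it is nowhere $\eta$-differentiable.

**Example 3.3.** The change of variables cannot be omitted from Theorem 3.1. Let $\varphi$ be a homeomorphism of $\mathbb R$ which maps a set of full measure into a null set $N$, and let $\eta(x,z)=\varphi(x)-\varphi(z)$. This kernel is separating, since $\varphi$ is subinvex. As is well known, there is a Lipschitz function $h$ which is differentiable at no point of $N$. Then, $h\circ\varphi$ is $\eta$-Lipschitz and is $\eta$-differentiable only on a null set.

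## 4. Equivalence and Existence Results for Vector Optimization Problems

In this section, we give counterparts, for open $X$, of the equivalence and existence theorems of Ref. 3. Definiteness of $\eta$ replaces the affinity, openness, and Lipschitz assumptions made there.

Let $X$ be open, let $\eta$ be a definite kernel, and let $f:X\to\mathbb R^m$ be subinvex. Let $C(y)$, $y\in X$, be convex cones with $\mathbb R^m_+\subseteq C(y)\ne\mathbb R^m$. A point $y\in X$ is a *generalized weakly efficient solution* of VOP iff
$$f(y)-f(x)\notin\operatorname{int}C(y),\qquad\forall x\in X.$$
Define
$$\Lambda(y)=\Big\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1,\ \langle\lambda,c\rangle\ge0,\ \forall c\in C(y)\Big\},$$
$$T(y)=\{A^T\lambda:A\in\partial^\eta f(y),\ \lambda\in\Lambda(y)\}.$$
Then, $c\in\operatorname{int}C(y)$ iff $\langle\lambda,c\rangle>0$ for all $\lambda\in\Lambda(y)$. The set $\Lambda(y)$ is nonempty, compact, and convex, and so is each $\partial^\eta f_i(y)$, by Proposition 1.3. Since the weights $\lambda_i$ are nonnegative, $T(y)$ has the same properties.

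**Theorem 4.1.** Let $X$ be open, let $\eta$ be continuous, skew, and definite, and let $f$ be subinvex. For $y\in X$, the following statements are equivalent.

(a) $y$ is a generalized weakly efficient solution of VOP.

(b) (Minty) $A\eta(y,x)\notin\operatorname{int}C(y)$ for all $x\in X$ and all $A\in\partial^\eta f(x)$.

(c) For every $x$ in some dense subset of $X$, there is $A\in\partial^\eta f(x)$ with $A\eta(y,x)\notin\operatorname{int}C(y)$.

(d) $0\in T(y)$.

(e) (Strong Stampacchia) There is $A\in\partial^\eta f(y)$ with $A\eta(y,x)\notin\operatorname{int}C(y)$ for all $x\in X$.

(f) (Weak Stampacchia) For every $x\in X$, there is $A\in\partial^\eta f(y)$ with $A\eta(y,x)\notin\operatorname{int}C(y)$.

**Proof.** As in Ref. 3, (f)⇒(a)⇒(b) follows from (1) and $\mathbb R^m_+\subseteq C(y)$. The implications (b)⇒(c) and (d)⇒(e)⇒(f) are immediate.

Assume (c), and let $v$ be a unit vector. By Proposition 1.3(i) and the continuity of $\eta$, there are points $x_k\to y$, $x_k\neq y$, in the dense subset such that
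$$\eta(y,x_k)/\|\eta(y,x_k)\|\to v.$$
By Propositions 1.1 and 1.3, the corresponding matrices have a cluster point $A\in\partial^\eta f(y)$. Then $Av\notin\operatorname{int}C(y)$, so that $\langle\tau,v\rangle\le0$ for some $\tau\in T(y)$. Since $v$ is arbitrary and $T(y)$ is compact and convex, (d) follows. □

If $\eta$ is also separating, Theorem 3.1 reduces the nondifferentiable problem to a test with ordinary Jacobians. In the variables of that theorem, $y$ is a generalized weakly efficient solution iff
$$Df(x)M(x)^{-1}\eta(y,x)\notin\operatorname{int}C(y),\qquad\text{for a.e. }x\in X.$$

**Theorem 4.2.** Let the assumptions of Theorem 4.1 hold, and let $y\mapsto\mathbb R^m\setminus\operatorname{int}C(y)$ have a closed graph. Assume that there exist a bounded open set $\Omega$ with $\overline\Omega\subseteq X$ and a point $x_0\in\Omega$ such that
$$f(z)-f(x_0)\in\operatorname{int}C(z),\qquad\forall z\in\partial\Omega.$$
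Then, VOP has a generalized weakly efficient solution in $\Omega$.

**Proof.** If $y_k\to y$ and $c\in\operatorname{int}C(y)$, then $c\in\operatorname{int}C(y_k)$ for large $k$. It follows that $\Lambda$ has a closed graph. By Propositions 1.1 and 1.3, $T$ is locally bounded and has a closed graph, and so it is upper semicontinuous.

For $z\in\partial\Omega$ and $\tau=A^T\lambda\in T(z)$, (1) gives
$$\langle\tau,\eta(z,x_0)\rangle\ge\langle\lambda,f(z)-f(x_0)\rangle>0.$$
Hence, the linear homotopy from $T$ to $\eta(\cdot,x_0)$ has no zero on $\partial\Omega$. The degree for upper semicontinuous maps with nonempty compact convex values (Ref. 17) therefore satisfies
$$\deg(T,\Omega,0)=\deg(\eta(\cdot,x_0),\Omega,0).$$
Since $x_0$ is the only zero of $\eta(\cdot,x_0)$, this number is odd by Proposition 1.3. Thus, $0\in T(y)$ for some $y\in\Omega$, and Theorem 4.1 applies. □
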